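# Finite-time Heterogeneous Cyclic Pursuit with Chords: Exact Prediction of Consensus Takes Exponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite-time heterogeneous cyclic pursuit, each of $n$ scalar integrators chases its successor under a signum law with its own gain, and the consensus value and time can be found in $O(n^2)$ iterations. This paper determines how far such prediction extends when each agent chases the mean of its leaders in a strongly connected digraph. For positive gains, the motion has fewer than $3^n$ linear phases, and prediction takes polynomial time if at most one gain differs from the rest. Two exceptional gains already force exponential time. On a cycle with at most one chord per agent, with two gains equal to 2 and all others equal to 1, it is EXPTIME-complete to decide whether the consensus value is exactly zero, or whether consensus occurs by a deadline. Every deterministic algorithm needs $2^{\Omega(n)}$ steps in the worst case, and this bound rests on no unproved hypothesis. If one further agent has a suitable negative gain, under which consensus is still guaranteed, the same bound holds for approximating the consensus value within a prescribed multiple of the initial spread.

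## I. Introduction

A useful feature of cyclic pursuit is that its outcome can be computed in advance. For the linear law with heterogeneous positive gains, the agents converge to an explicit weighted mean of their initial states [1]. Signum laws give agreement in finite time. With identical gains, agreement occurs midway between the extreme initial states, as shown for undirected graphs in [2] and for balanced digraphs in [3].

Mukherjee and Kumar [4] admitted heterogeneous gains in the signum law on a directed cycle. They gave an algorithm for the consensus value and time, with a bound of $n(n-1)/2$ iterations [4, Algorithm 1 and Remark 9]. They also showed that one gain may be negative if its magnitude is below all the other gains [4, Theorem 2]. They left open where consensus can then occur, and they named more general digraphs as a direction for further work. It is thus natural to ask whether efficient prediction survives beyond the cycle.

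Existing complexity results do not answer this question. Ref. [5] bounds the consensus time of a different, edgewise signum law through an algorithm that is exponential in the worst case. Ref. [6] proves NP-hardness of deciding consensus under arbitrary switching, whereas the graph here is fixed. Ref. [7] proves undecidability for Skorokhod problems with general reflection matrices. That construction runs on a self-sustained oscillation, which Theorem 1 below excludes for pursuit with positive gains.

The closest work in method is [8], which proves that value iteration is EXPTIME-complete. The idea of storing a Turing tape in the digits of the iterates of a piecewise linear map is taken from [8], [9]. In [8], however, time is discrete and the exponential horizon is part of the input. Here the agents must generate their own clock, and the machine's verdict must survive until they agree.

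The contributions of this paper are as follows. First, for positive gains on a strongly connected digraph, it is shown that no sign pattern of the switching functions recurs. This gives exact prediction in $2^{O(n)}$ steps, up to a polynomial factor in the input length. Second, prediction is shown to take polynomial time when all these gains but one are equal. Third, a matching unconditional lower bound of $2^{\Omega(n)}$ is proved with two exceptional gains and at most two leaders per agent. By the second result and [4], neither "two" can be lowered. Finally, one negative gain is shown to make even coarse approximation equally hard.

Section II gives the background, and Section III states the problems. Section IV proves the upper bounds. Section V shows how pursuing agents can compute, and Section VI derives the lower bounds. Section VII concludes the paper.

## II. Mathematical Foundations

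### A. Pursuit over a Digraph

Each agent $i\in\{1,\dots,n\}$ has a state $x_i\in\mathbb R$, a gain $w_i\ne0$, and a nonempty set of *leaders* other than itself. Let $(Ax)_i$ be the mean state of these leaders. The system is

$$\dot x_i=-w_i\,\mathrm{sign}(\sigma_i),\qquad \sigma_i=\sigma_i(x)=x_i-(Ax)_i. \tag{1}$$

If the only leader of $i$ is $i+1$ (mod $n$), then (1) is the law of [4].

Write $X_M=\max_i x_i$ and $X_m=\min_i x_i$. The *consensus time* $t_f$ is the first time at which $X_M=X_m$, and the *consensus value* $X_f$ is the common state at that time. Maxima of vectors, inequalities between vectors, and $\xi^+=\max\{\xi,0\}$ are taken componentwise.

### B. Sliding Modes

A *solution* of (1) is an absolutely continuous function such that, almost everywhere, $|\dot x_i|\le|w_i|$, and (1) holds for each $i$ with $\sigma_i\neq0$. Away from consensus these are Filippov's solutions, and they exist from every initial state [10]. Solutions are followed only up to $t_f$, so the drift that is possible after agreement [11] plays no role.

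One standard fact is used repeatedly. At almost every time, the derivative of a maximum of finitely many absolutely continuous functions equals the derivative of each function that attains it.

### C. Complexity

Algorithms are deterministic multitape Turing machines. EXPTIME is the class of languages decidable in $2^{\mathrm{poly}(\ell)}$ steps on words of length $\ell$. By the time hierarchy theorem [12], some language is decidable in $O(2^{\ell})$ steps but not in $O(2^{\ell/2})$ steps.

## III. Problem Formulation

**Assumption 1.** The pursuit graph is strongly connected. The gains and initial states are rational, and $L$ denotes the bit length of the whole instance.

**Problem 1.** For positive gains, determine the cost of computing $X_f$ and $t_f$ exactly.

**Problem 2.** When one gain is negative and consensus is still guaranteed, determine whether $X_f$ can be approximated efficiently.

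The lower bounds use only the following graphs.

**Definition 1.** In a *chorded cycle*, agent $i$ has the leader $i+1$ (mod $n$) and at most one other leader, to which it is joined by a *chord*.

**Remark 1.** If $x(t)$ is a solution, so is $(x(St)-x_*\mathbf 1)/S$ for any $S>0$ and $x_*\in\mathbb R$. Instances may therefore be shifted and scaled without changing the gains.

## IV. Finite-time Consensus and Its Prediction

All gains are positive in this section.

**Lemma 1.** If $z\in\mathbb R^n$ is not constant, some $i$ satisfies $z_i=\max_j z_j$ and $z_i>(Az)_i$. In particular:

(a) if $z\le Az$, then $z$ is constant;

(b) if some entry of $z$ is nonpositive, and $z_i\le (Az)_i$ whenever $z_i>0$, then $z\le0$.

*Proof.* By strong connectivity, some maximizer has a leader that is not a maximizer. Both consequences follow at once. ∎

**Lemma 2.** Solutions of (1) are unique. Almost everywhere before $t_f$, one has $\dot X_M\le-\min_i w_i$ and $\dot X_m\ge\min_i w_i$. Hence $t_f<\infty$.

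*Proof.* Before $t_f$, Lemma 1 gives a highest agent with $\sigma_i>0$ and a lowest agent with $\sigma_i<0$. This proves the two inequalities.

Let $z=x-\tilde x$ be the difference of two solutions. If $z(t)$ is not constant, some maximizer $i$ of $z(t)$ has $\sigma_i(x)>\sigma_i(\tilde x)$. Then $\sigma_i(x)>0$ or $\sigma_i(\tilde x)<0$, and either gives $\dot z_i\le0$. If $z(t)$ is constant, then $\sigma(x)=\sigma(\tilde x)\ne0$, so $\dot z_i=0$ for some $i$. Thus $\max_i z_i$ never increases. Exchanging the two solutions proves uniqueness. ∎

**Lemma 3.** At a nonconstant state $x$, exactly one vector $v$ satisfies

$$v_i=\begin{cases}-w_i\,\mathrm{sign}(\sigma_i(x)),&\sigma_i(x)\neq0,\\ \max\{-w_i,\min\{w_i,(Av)_i\}\},&\sigma_i(x)=0.\end{cases}\tag{2}$$

The solution from $x$ is $x+tv$ until an initially nonzero $\sigma_i$ vanishes.

*Proof.* Brouwer's theorem on the box $\prod_i[-w_i,w_i]$ gives a vector $v$ satisfying (2). Suppose $\sigma_i(x)=0$. Along $x+tv$, the function $\sigma_i$ stays zero if $|(Av)_i|\le w_i$. Otherwise it takes the sign opposite to that of $v_i=\pm w_i$. So $x+tv$ is a solution, and Lemma 2 makes $v$ unique. ∎

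This yields an extension of the algorithm in [4].

> **Algorithm 1: Exact prediction**
>
> 1. Set $t=0$ and $x=x(0)$.
> 2. If $x$ is constant, return $X_f=x_1$ and $t_f=t$.
> 3. Solve (2) for $v$.
> 4. Let $\tau$ be the least positive value of $-\sigma_i(x)/\sigma_i(v)$ over all $i$ with $\sigma_i(v)\neq0$.
> 5. Replace $(x,t)$ by $(x+\tau v,t+\tau)$ and go to step 2.

The number $\tau$ exists because $t_f<\infty$. Iteration $p$ covers a *phase* $(t_p,t_{p+1})$, with velocity $v^p$ and constant nonzero *pattern* $s^p=\mathrm{sign}(\sigma)$. These satisfy

$$v^p_i=-w_is^p_i\ \text{ if } s_i^p\ne0,\qquad v_i^p=(Av^p)_i\ \text{ if } s^p_i=0.\tag{3}$$

By Lemma 1(b), this linear system has a unique solution, so $s^p$ determines $v^p$. Moreover, $v^{p+1}\ne v^p$. Otherwise the $\sigma_i$ that ends phase $p$ would change sign, and so would $v_i$.

**Theorem 1.** For positive gains on a strongly connected digraph, no two phases have the same pattern. Hence there are fewer than $3^n$ phases, and $X_f$ and $t_f$ are computable in $2^{O(n)}\mathrm{poly}(L)$ steps.

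*Proof.* Suppose $s^k=s^l$ with $k<l$. Let $\overline v$ and $\underline v$ be the maximum and minimum of $v^k,\dots,v^l$, and put $d=\overline v-\underline v$. Consider an agent with $d_i>0$.

Suppose first that $s_i^p=-1$ for some $p\in[k,l]$. This cannot hold for all such $p$, since $d_i>0$. Because $s_i^k=s_i^l$, some $q\in(k,l]$ has $s_i^{q-1}\neq-1$ and $s_i^q=-1$. In phase $q$, the function $\sigma_i$ starts from zero and decreases. Therefore

$$\overline v_i=w_i=v_i^q<(Av^q)_i\le(A\overline v)_i .$$

Suppose instead that $s_i^p$ is never $-1$. Since $\overline v_i>-w_i$, the maximum is attained in a phase with $s_i^p=0$, and (3) gives $\overline v_i\le(A\overline v)_i$.

Symmetrically, $\underline v_i\ge(A\underline v)_i$, with strict inequality if $s_i^p=1$ for some $p\in[k,l]$. Thus $d_i\le(Ad)_i$, with strict inequality if $s_i^k\ne0$.

The inequality $d_i\le(Ad)_i$ is trivial when $d_i=0$. By Lemma 1(a), $d$ is constant, so $d=Ad$. The constant is positive because $v^{k+1}\ne v^k$. Any agent with $s_i^k\neq0$ now gives a contradiction.

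Step 3 can be done by solving (3) for every nonzero pattern and testing (2). Step 5 applies to $(x,t)$ a rational linear map of bit length $\mathrm{poly}(L)$. With a common denominator, bit lengths therefore grow by an additive $\mathrm{poly}(L)$ in each phase. ∎

**Theorem 2.** On a strongly connected digraph, suppose the gains are positive and all but at most one are equal. Then there are $O(n^2)$ phases, and $X_f$ and $t_f$ are computable in $\mathrm{poly}(L)$ steps.

*Proof.* Scale time so that $w_i=1$ for $i\ne k$. Each phase ends with an *arrival*, meaning that a nonzero $\sigma_i$ reaches zero.

Let $w_k\le1$. All speeds are at most 1, so by (2) an agent $i\ne k$ keeps $\sigma_i=0$ once it has arrived. Agent $k$ cannot arrive at both ends of a phase, since $\sigma_k$ is affine there. So there are fewer than $2n$ phases.

Let $w_k>1$. Once $\sigma_k=0$, it stays zero and all speeds are at most 1, so at most $n$ phases remain. Before that, assume by symmetry that $\sigma_k>0$. Then $v^p\le\mathbf 1$, so no $\sigma_i$ passes from zero to a negative value. Hence the set $\{i:s_i^p=-1\}$ can only shrink.

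Suppose this set is the same in phases $p$ and $p+1$, and put $z=v^p-v^{p+1}$. If $s_i^p\ne0$, then $z_i\le0$. If $s_i^p=0$, then $\sigma_i$ does not decrease in phase $p+1$, so $z_i\le(Az)_i$. Lemma 1(b) gives $v^{p+1}\ge v^p$. An agent with $s_i^p=0$ therefore has $(Av^{p+1})_i\ge v_i^p\ge-1$, and so $s_i^{p+1}=0$. Since the two patterns differ, the set $\{i:s_i^p=1\}$ shrinks strictly. This gives $O(n^2)$ phases in total.

It remains to solve (2) quickly. If $w_k\le1$ or $\sigma_k=0$, only the entry $s_k$ of the next pattern is in doubt, so three trials suffice. Otherwise take $\sigma_k>0$, and minimize $\sum_i v'_i$ subject to the first line of (2) and to $v_i'\ge\max\{-1,(Av')_i\}$ where $\sigma_i=0$. The true velocity $v$ is feasible, and Lemma 1(b) gives $v\le v'$ for every feasible $v'$. So $v$ is the unique optimum of a linear program. ∎

**Example 1.** Take five agents on a cycle, with a chord from agent 5 to agent 2, and gains $(2,1,1,1,1)$. Algorithm 1 gives the following motion.

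| $t$ | $x(t)$ | velocity in the next phase |
|---|---|---|
| 0 | $(80,0,8,-40,40)$ | $(-2,1,-1,1,-\tfrac12)$ |
| 4 | $(72,4,4,-36,38)$ | $(-2,-1,-1,1,-1)$ |
| 24 | $(32,-16,-16,-16,18)$ | $(-2,1,1,1,-1)$ |
| 40 | $(0,0,0,0,2)$ | $(1,1,1,1,-1)$ |
| 41 | $(1,1,1,1,1)$ | |

Agent 5 leaves its switching surface at $t=4$. Throughout the motion, $x_5(t)+t=40+\frac12\max_{t'\le t}x_2(t')$. Thus an agent with one fast leader can remember the peak of its other leader. The next section builds on this effect.

## V. Computation by Pursuit

### A. Circuits

For a function $b$ on $[0,1]$ with $b(0)=0$, and a threshold $\theta\ge0$, define

$$\mathcal H_\theta[b](t)=\max\Big\{0,\ \max_{0\le t'\le t}b(t')-\theta\Big\}.$$

This is the regulator in Skorokhod's one-dimensional reflection problem. It satisfies $\mathcal H_{\varepsilon\theta}[\varepsilon b]=\varepsilon\mathcal H_\theta[b]$ for $\varepsilon>0$.

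**Definition 2.** A *circuit* is a finite list of continuous piecewise linear functions on $[0,1]$ that vanish at 0, called *signals*. One signal is the *source* $t$. Every other signal $z$ obeys one of the rules

$$z=\tfrac12a+\tfrac14b\quad(\textit{sum gate}),\qquad z=\tfrac18\mathcal H_\theta[b]\quad(\textit{hold gate}).$$

Here $\theta$ is rational, and each of $a,b$ is zero, another signal, or the negative of another signal. Feedback is allowed. To *construct* a circuit means to write down its rules and thresholds.

**Remark 2.** A gate's Lipschitz constant is at most $3/4$ of the largest one in the circuit. So the source has the largest constant, and all signals are 1-Lipschitz. A threshold above 1 can therefore be replaced by 1, which is done from now on.

**Remark 3.** Sum gates produce $a/2$ and $(a+b)/4$. Hence any fixed integer combination of signals, multiplied by a sufficiently small fixed power of $1/2$, is produced by a bounded number of gates.

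The first task is to build a clock. For a period $h$ and $j=1,\dots,8$, let $E_j^h$ vanish at 0, have slope 1 on the $j$th eighth of every period, and have slope 0 elsewhere.

**Lemma 4.** *(Clock)* For $m\ge1$ and $h=4^{-m}$, one can construct in $\mathrm{poly}(m)$ steps a circuit of $O(m)$ gates with signals $\varepsilon E_1^h,\dots,\varepsilon E_8^h$, where $\varepsilon=2^{-O(m)}$ is a power of $1/2$.

*Proof.* For any period $h$, let $\Lambda_h(t)$ be the distance from $t$ to $h\mathbb Z$. For $i=0,1,2,3$, put $b_i^\pm=(4-i)t\pm(4+i)\Lambda_h$.

The slopes of $b_i^+$ on the two halves of a period are $8$ and $-2i$. Those of $b_i^-$ are $-2i$ and $8$. Each descent has depth $ih$ and is recovered in time $ih/8$. Hence

$$\mathcal H_{ih}[b_i^+]=8\sum_{j=i+1}^{4}E_j^h,\qquad \mathcal H_0[b_i^-]=8\sum_{j=i+5}^{8}E_j^h .$$

Differences of these functions give every $8E_j^h$. In turn,

$$t=\sum_{j=1}^8E_j^h,\qquad \Lambda_{h/4}=\sum_{j=1}^8(-1)^{j-1}E_j^h .$$

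By Remark 3, a bounded number of gates thus converts a multiple of $(t,\Lambda_h)$ into a multiple of $(t,\Lambda_{h/4})$, losing a fixed power of 2 in scale. Start from $\Lambda_1=t-2\mathcal H_{1/2}[t]$, repeat this $m$ times, and extract the $E_j^h$ once more. ∎

**Lemma 5.** *(Iteration)* For each integer square matrix $B$ there is a rational $\lambda\in(0,1/8]$ with the following property. Let $m\ge1$ and $h=4^{-m}$. Given rational vectors $\pi_{-1},\pi_0$, define

$$\pi_{k+1}=\lambda B\max\{\pi_k,\pi_{k-1}\}.$$

In time polynomial in $m$ and the length of these vectors, one can construct a rational $\delta\in(0,1]$ and a circuit of $O(m)$ gates whose signals include the coordinates of $P(t)-P(0)$. Here $P(kh)=\delta\pi_{k-1}$ for $0\le k\le4^m$, and on each period every coordinate of $P$ lies between its two end values.

*Proof.* Three vectors of registers start at $P=\delta\pi_{-1}$, $Q=\delta\pi_0/\mu$ and $M=0$. In the four quarters of each period they are to execute, in order,

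$$M\leftarrow\mu P,\qquad P\leftarrow\mu Q,\qquad M\leftarrow\max\{M,\mu P\},\qquad Q\leftarrow\mu BM.\tag{4}$$

Here $\mu\le1/2$ is a small power of $1/2$, depending only on $B$, with $\mu\|B\|_\infty\le1$. With $\lambda=\mu^3$, after $k$ periods one has $P=\delta\pi_{k-1}$ and $Q=\delta\pi_k/\mu$.

Take the clock of Lemma 4 and put $\gamma=\mu\varepsilon h/8$. Choose $\delta$ so that all registers start in $[-\gamma/2,\gamma/2]$. Each scalar register $R$ always reads the same linear form $f_R$, which is a coordinate of $\mu P$, $\mu Q$ or $\mu BM$. This form involves only registers that are idle while $R$ is updated. Also, $|f_R|\le\gamma/2$ as long as all registers lie in $[-\gamma/2,\gamma/2]$.

Let $c_R$ be $\mu\varepsilon$ times an integer combination of the $E_j^h$, chosen as follows:

- In a quarter where $R$ is overwritten, $c_R$ rises by $2\gamma$ and then falls by $\gamma$.
- In a quarter where $R$ takes a maximum, $c_R$ rises by $\gamma$ and then falls by $\gamma$.
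- In the other quarters, $c_R$ is constant.

Then $\mathcal H_\gamma[c_R]=c_R$ at the ends of all quarters. It will be shown that (4) is carried out by functions satisfying

$$R(t)=\max\Big\{R(0),\ \max_{t'\le t}\big[c_R(t')+f_R(t')-\gamma\big]\Big\}-\mathcal H_\gamma[c_R](t).\tag{5}$$

Suppose these functions are defined, and lie in $[-\gamma/2,\gamma/2]$, up to the start $t_0$ of a quarter. Keep the idle registers constant during the quarter. For an updated register, $f_R$ is then constant, and (5) becomes

$$R(t)=\max\{R(t_0),f_R+\phi(t)\}-\max\{0,\phi(t)\},$$

where $\phi(t)=\max_{t_0\le t'\le t}c_R(t')-c_R(t_0)-\gamma$. Define $R$ by this formula. It lies between $R(t_0)$ and $f_R$, so the bound $\gamma/2$ persists.

The function $\phi$ starts at $-\gamma$. It ends at $\gamma$ in an overwriting quarter and at $0$ in a maximum quarter. Accordingly, $R$ starts at $R(t_0)$ and ends at $f_R$ or at $\max\{R(t_0),f_R\}$. Idle registers also satisfy (5), since $f_R(t')-\gamma\le R(t_0)$. This completes the induction.

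Finally, let $\Delta$ denote the increment from time 0, and put $\theta_R=\gamma+R(0)-f_R(0)\ge0$. Equation (5) says that $\Delta R=\frac12z-\frac14z'$, where

$$z=\tfrac18\mathcal H_{16\theta_R}[16(c_R+\Delta f_R)],\qquad z'=\tfrac18\mathcal H_{32\gamma}[32c_R].$$

Both bracketed inputs are $\mu$ times fixed integer combinations of the clock signals and the register increments. For small enough $\mu$, Remark 3 supplies them with a bounded number of gates. ∎

The next lemma is a homogeneous form of the simulation of Siegelmann and Sontag [9]. A proof is included for completeness.

**Lemma 6.** For each Turing machine there are an integer matrix $W$, a constant $J$, and a polynomial-time map from words to rational vectors $\xi_0$, with the following property. Under $\xi_{j+1}=W\xi_j^+$, the first coordinate of $\xi_j$ is always $0$ or $4^j$. It is zero for all $j$ if the word is rejected. If the word is accepted after $\tau\ge1$ steps, it first becomes positive at some $j\in[\tau,J\tau]$.

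*Proof.* With constant slowdown, replace the tapes by $q$ binary stacks, and let halting configurations repeat. Encode the control state by indicators. Encode a stack $b_1b_2\dots$, top first, by $\zeta=\sum_i(2b_i+1)4^{-i}\in[0,1)$.

Then $(4\zeta)^+-(4\zeta-1)^+$ indicates a nonempty stack, and $(4\zeta-2)^+-(4\zeta-3)^+$ indicates that the top bit is 1. A *case* $\chi$ specifies the control state and a reading (0, 1 or empty) of each stack. Its indicator is $e_\chi=(\Sigma_\chi-q)^+$, where $\Sigma_\chi$ is the sum of its $q+1$ constituent indicators.

In case $\chi$, a stack is updated by an affine map $G_\chi(\zeta)$ equal to $\zeta$, $(\zeta+2b+1)/4$ or $4\zeta-2b-1$. Each of these is at most 4 on $[0,1)$. The new stack is therefore

$$\sum_\chi\big(G_\chi(\zeta)-4+4e_\chi\big)^+,$$

and the new state indicators are sums of the $e_\chi$.

Carry the constant 1 as a coordinate. One step is then a composition of four maps $\xi\mapsto W_i\xi^+$ with entries in $\frac14\mathbb Z$. Arrange the $W_i$ in a block-cyclic matrix, and multiply it by 4 to obtain $W$. Let $\xi_0$ hold the initial configuration in its first block and zeros elsewhere, with the indicator of the accepting state listed first. ∎

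**Lemma 7.** *(Decision circuit)* Fix a Turing machine, and suppose it halts on a word of length $\ell$ after $\tau$ steps, where $1\le\tau\le2^m$. From the word and $m$, one can construct in $\mathrm{poly}(\ell,m)$ steps a circuit of $O(m)$ gates, a signal $u$, and a rational $\vartheta\in(0,1]$ such that

$$\max u<\vartheta\ \text{ on rejection},\qquad 0<\max u-\vartheta\le2^{-\tau}\ \text{ on acceptance}.$$

Some signal of the circuit has at least $2^m$ linear pieces.

*Proof.* Apply Lemma 5, with $m+O(1)$ in place of $m$, so that all indices $k\le3J2^m$ are covered. Take $\pi_k=(U_k,V_k,Z_k)$, with $Z_k$ scalar, and choose $B$ so that

$$\begin{aligned}U_{k+1}&=-\lambda W\max\{V_k,V_{k-1}\},\\ V_{k+1}&=-\lambda\max\{U_k,U_{k-1}\},\\ Z_{k+1}&=\lambda\max\{Z_k,Z_{k-1}\}.\end{aligned}$$

Start from $\pi_{-1}=(0,0,-1)$ and $\pi_0=(\xi_0,0,-1)$. Induction gives $Z_k=-\lambda^k$ for $k\ge0$, and

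$$\begin{aligned}U_{3j}&=\lambda^{2j}\xi_j,& U_{3j+1}&=U_{3j+2}=0,\\ V_{3j}&=0,& V_{3j+1}&=V_{3j+2}=-\lambda^{2j+1}\xi_j^+.\end{aligned}$$

Let $\psi(t)$ be half the first coordinate of $P(t)$ plus a quarter of its last coordinate. Put $\vartheta=-\psi(0)=\delta/4$. Then $u=\psi+\vartheta$ is produced by one sum gate.

On rejection, the first coordinate of $P$ is always zero and the last is always negative, so $\psi<0$ on $[0,1]$. On acceptance, let $j$ be the index in Lemma 6. Then $\psi$ takes the value $\delta(\frac12 4^j\lambda^{2j}-\frac14\lambda^{3j})>0$. Also, $\psi\le\max_{i\ge\tau}(4\lambda^2)^i\le2^{-\tau}$. The last assertion holds for any clock signal. ∎

### B. Realization on a Chorded Cycle

Agents can only average, so negation is obtained by keeping each quantity together with its negative, as in double-rail logic. Write $\hat t=\min\{t,1\}$.

**Lemma 8.** *(Embedding)* Take a circuit with $N$ signals, and let $z_*$ be a signal or its negative. Let $\alpha=\pm2^{-j}$ with $j\ge1$, and let $T\ge1$ be rational. One can construct in polynomial time a chorded cycle of $O(N+j)$ agents with two marked agents $g$ and $o$, together with gains and initial states for all agents except $o$. Two of these gains are 2, and the rest, including $w_g$, are 1.

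For any gain $w_o$ and any initial state $x_o(0)>|w_o|T-2$, every solution has $t_f>T$ and satisfies the following on $[0,T]$:

(a) $x_g(t)=t-T-2$, and $|x_i(T)|\le2$ for all $i\ne o$.

(b) One leader of $o$ has gain 1. The mean $\beta=(Ax)_o$ does not depend on $w_o$ or $x_o(0)$, and

$$\beta(t)=\beta(0)-t+\tfrac18\big(z_*(\hat t)+\alpha t\big),\qquad \tfrac12\le\beta(T)\le\tfrac32 .$$

(c) Each signal equals $x_i(t)-x_i(0)$ on $[0,1]$ for some agent $i$.

*Proof. Step 1: nodes.* Put $r(t)=2+2(T-t)$. A *node* is a function $y$ on $[0,T]$ with two inputs $y_a,y_b$. Each input is zero, $\pm r$, or plus or minus another node. The *error* of the node is $e=y-\frac12y_a-\frac14y_b$.

The nodes are listed below. The symbol $[a]$ denotes the node of the signal $a$, with $[-a]=-[a]$ and $[0]=0$, and $\rho_0=r$.

| node | $y_a$ | $y_b$ | $e(0)$ | $y(t)-y(0)$ |
|---|---|---|---|---|
| source | $0$ | $0$ | $-1$ | $\hat t$ |
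| sum gate $z$ | $[a]$ | $[b]$ | $0$ | $z(\hat t)$ |
| helper $y'$ of a hold gate | $r$ | $[b]$ | $\theta/4$ | $-t+\frac14\mathcal H_\theta[b](\hat t)$ |
| hold gate $z$ | $y'$ | $-r$ | $0$ | $z(\hat t)$ |
| $\rho_i$, $1\le i\le j$ | $\rho_{i-1}$ | $0$ | $0$ | $-2^{1-i}t$ |
| $y_*$ | $[z_*]$ | $-\mathrm{sign}(\alpha)\rho_j$ | $0$ | $\frac12(z_*(\hat t)+\alpha t)$ |

The prescribed errors $e(0)$ determine the values $y(0)$ through a rational linear system. This system is strictly diagonally dominant, because $\frac12+\frac14<1$.

Every node is 1-Lipschitz, and satisfies $\dot y=-\mathrm{sign}(e)$ wherever $e\ne0$. Indeed, the source has error $\hat t-1$. A helper has error

$$\tfrac14\big(\theta+\mathcal H_\theta[b](\hat t)-b(\hat t)\big)\in[0,\tfrac12],$$

and $\mathcal H_\theta[b](\hat t)$ is locally constant wherever this is positive. All other errors vanish identically.

Since $r(T)=2$ and $|e(T)|\le\frac12$, the number $Y=\max|y(T)|$ satisfies $Y\le\frac12+\frac34\max\{Y,2\}$. Hence $Y\le2$.

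*Step 2: agents.* Two agents $F^\pm$ have gain 2 and are assigned the trajectories $\pm r$. Agent $g$ is assigned $t-T-2$.

For each node and each choice of sign, form a block of three consecutive agents, called the *head*, *middle* and *tail*. Assign them the trajectories $\pm y$, $\pm y_b/2$ and $0$. Call the two heads of a node *opposite*, and likewise $F^+$ and $F^-$.

Add one unpaired block with head $o$ and inputs $y_a=r$, $y_b=y_*$. Its middle and tail are assigned $y_*/2$ and $0$. Each agent other than $o$ starts at the initial value of its assigned trajectory. Order the cycle as

$$F^+,\quad g,\quad\text{all paired blocks},\quad F^-,\quad\text{the block of }o.$$

The chords are as follows:

- A head has a chord to the head or $F^\pm$ that carries $\pm y_a$.
- A middle has a chord to the head or $F^\pm$ that carries $\pm y_b$.
- For a zero input, the chord goes instead to the tail of another block.
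- Each tail, and also $g$, has a chord to the opposite of its successor.
- The agents $F^\pm$ have no chords.

Along the assigned trajectories, tails and middles have $\sigma_i=0$ and speed at most 1. Paired heads have $\sigma_i=\pm e$. Also, $\sigma_g=x_g<0$ and $\sigma_{F^+}=r-x_g>0$. So all these agents obey (1).

*Step 3: every solution follows the assignment.* On $[0,T]$, the speed limits give $x_o>-2\ge x_{F^-}$. Hence $t_f>T$, and $F^-$, whose only leader is $o$, follows $-r$.

Let $z_i$ be the deviation of agent $i\ne o$ from its assigned trajectory, and set $z_o=0$. If $\max_i z_i>0$, Lemma 1 gives a maximizer $i\notin\{o,F^-\}$ with $z_i>(Az)_i$. Agent $o$ is not a leader of $i$, so $\dot z_i\le0$ exactly as in Lemma 2. Thus $z\le0$ throughout, and symmetrically $z\ge0$.

Assertions (a) and (c) follow. So does (b), because $\beta=\frac12r+\frac14y_*$. ∎

## VI. Lower Bounds

### A. Positive Gains

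**Theorem 3.** Consider (1) on chorded cycles with two gains equal to 2 and all other gains equal to 1. There is a constant $c>0$ for which the following hold.

(a) Deciding whether $X_f=0$ is EXPTIME-complete, and so is deciding whether $t_f\le1$.

(b) No deterministic algorithm decides either question in $2^{cn}\mathrm{poly}(L)$ steps.

(c) For every large $n$, some instance with $L=\mathrm{poly}(n)$ has at least $2^{cn}$ phases and satisfies $0<X_f\le2^{-2^{cn}}$. The denominator of $X_f$ then has exponentially many digits.

*Proof.* Take the circuit of Lemma 7, and add gates producing $z_*=(u+t)/4$. Apply Lemma 8 with $\alpha=-1/4$ and $T=50$. Then

$$\beta(t)=\beta(0)-t+\tfrac1{32}\big(u(\hat t)+\hat t-t\big).$$

Set $w_o=1$ and $x_o(0)=\beta(0)+\vartheta/32$. The hypothesis of Lemma 8 holds, since

$$x_o(0)-T\ge\beta(T)+\tfrac1{32}\big(T-1-u(1)\big)\ge\tfrac12+\tfrac{48}{32}=2.\tag{6}$$

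On $[0,T]$, the motion of $o$ is

$$x_o(t)=x_o(0)-t+\tfrac1{32}\mathcal H_\vartheta[u](\hat t).$$

Indeed, this function is 1-Lipschitz, is never below $\beta$, and has slope $-1$ wherever it exceeds $\beta$. By Lemma 2 it is the only possibility.

By (6) and Lemma 8(a), agent $o$ is highest and agent $g$ is lowest at time $T$. From then on, $X_M$ falls at rate at least 1 by Lemma 2, while $x_o$ falls at rate at most 1. So $X_M$ falls at rate exactly 1, and likewise $X_m$ rises at rate exactly 1. With $\eta=(\max u-\vartheta)^+/64$, this gives

$$X_f=\frac{x_o(0)+x_g(0)}2+\eta,\qquad t_f=S+\eta,\qquad S=\frac{x_o(0)-x_g(0)}2\ge1.$$

Shifting and scaling as in Remark 1 yields an instance with

$$X_f=\eta/S,\qquad t_f=1+\eta/S.$$

By Lemma 7, rejection gives $X_f=0$ and $t_f=1$. Acceptance after $\tau$ steps gives $0<X_f\le2^{-\tau}$ and $t_f>1$. The instance has $O(m)$ agents and is constructed in $\mathrm{poly}(\ell,m)$ steps.

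For (a), any language in EXPTIME is handled with $m=\mathrm{poly}(\ell)$, and EXPTIME is closed under complement. Membership in EXPTIME follows from Theorem 1.

For (b), use the language in Section II-C. Then $m=\ell+O(1)$, so $n\le C\ell$ for a constant $C$. If $c\le1/(3C)$, an algorithm as in (b) would decide that language in $2^{\ell/3}\mathrm{poly}(\ell)$ steps, which is impossible.

For (c), use a machine that counts to $2^\ell$ and then accepts. Here $\tau\ge2^\ell$, and one may take $\ell\le m=O(\ell)$. Lemmas 7 and 8(c) give at least $2^\ell$ phases, and $0<X_f\le2^{-2^\ell}$. Any larger number of agents is reached by inserting unit-gain agents without chords directly before a tail, at the same initial state as that tail. ∎

**Remark 4.** By Theorems 1 and 3, both the worst-case number of phases and the cost of Problem 1 are $2^{\Theta(n)}$, the latter up to factors polynomial in $L$. In particular, no formula for $X_f$ on chorded cycles can be evaluated exactly in subexponential time. Nothing is claimed here about closed forms on the plain cycle.

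**Remark 5.** Theorem 3 concerns exact prediction only. With positive gains, the proof of Lemma 2 shows that errors in the initial states do not grow, and the two outcomes in the reduction are extremely close. A negative gain can amplify the difference between them, as shown next.

### B. One Negative Gain

**Lemma 9.** Let $w_k=-w$ with $0<w<1$, and let all other gains be at least 1. Almost everywhere, $\dot X_M\le-1$ when $X_M>x_k$, and $\dot X_m\ge1$ when $X_m<x_k$. Every solution reaches consensus, and for $t\le t_f$,

$$|X_f-x_k(t)|\le\frac{w}{1-w}\max_i|x_i(t)-x_k(t)|.$$

*Proof.* If $X_M>x_k$, the highest agent supplied by Lemma 1 differs from $k$ and has $\sigma_i>0$. The argument for $X_m$ is symmetric. Since $|\dot x_k|\le w$, the quantity $\max_i|x_i-x_k|$ falls at rate at least $1-w$ until consensus. This bounds the remaining time, and hence the remaining displacement of agent $k$. ∎

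Solutions need not be unique when a gain is negative, so the next theorem refers to all of them.

**Theorem 4.** For every $K\ge2$ there are a rational $w\in(0,1)$ and a constant $c>0$ with the following property. Consider chorded cycles with two gains equal to 2, one gain equal to $-w$, and all others equal to 1, where $X_m(0)=-1$ and $X_M(0)=1$. It is EXPTIME-hard to distinguish between

- instances in which every solution has $|X_f|\le1/K$, and
- instances in which every solution has $X_f\ge K$.

No deterministic algorithm distinguishes them in $2^{cn}\mathrm{poly}(L)$ steps.

*Proof.* Take the circuit of Lemma 7. Apply Lemma 8 with $z_*=-u$, $\alpha=2^{-j}$ and $T\ge3$, where $j$ and $T$ are fixed below. Put $w=1-\alpha/8\ge15/16$. Then

$$\beta(t)=\beta(0)-wt-\tfrac18u(\hat t).$$

Set $w_o=-w$ and $x_o(0)=\beta(0)-\vartheta/8$. The lowest path available to $o$ is $\underline x(t)=x_o(0)-wt$, and

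$$\underline x(t)-\beta(t)=\tfrac18\big(u(\hat t)-\vartheta\big).\tag{7}$$

In particular $0<\underline x(T)<2$, so the hypothesis of Lemma 8 holds. Note that $o$ descends at speed $w$ when it is below $\beta$, and ascends at speed $w$ when it is above $\beta$.

On rejection, (7) is negative on $[0,T]$. Agent $o$ therefore follows $\underline x$ and never meets $\beta$. All states lie in $[-2,2]$ at time $T$, and Lemma 9 gives

$$|X_f|\le2+\frac{4w}{1-w}\le\frac4{1-w}.\tag{8}$$

On acceptance, (7) is positive at some $t_*\le1$. Since $x_o\ge\underline x$, every solution has $\sigma_o(t_*)>0$. While $\sigma_o>0$ and $t\le T$, one has $\dot\sigma_o\ge2w-\frac18>0$. So $o$ ascends throughout $[t_*,T]$, and

$$x_o(T)\ge\underline x(T)+2w(T-1)>2w(T-1)>2.$$

Thus $o$ is highest at time $T$. It remains highest, because $X_M-x_o$ decreases whenever it is positive, by Lemma 9.

Agent $o$ therefore keeps ascending as long as its unit-gain leader is strictly below it. That leader's state is at most 2 at time $T$, and it gains on $o$ at rate at most $1-w$. Hence $t_f-T\ge(x_o(T)-2)/(1-w)$. Meanwhile, $X_m$ rises from $-2$ at rate at least 1. Consequently,

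$$X_f\ge-2+\frac{2w(T-1)-2}{1-w}.\tag{9}$$

By Lemma 8(a), the speed limits, and $0<x_o(0)<T+2$, all initial states lie in $[-2T-2,\,2T+2]$. The agents $F^\pm$ start at the two endpoints. Scale by $1/(2T+2)$. As $T\to\infty$, the scaled bound (8) tends to 0, and the scaled bound (9) tends to $w/(1-w)$.

Choose $j$ so that $w/(1-w)>K$, and then choose $T$ large enough. Both choices depend only on $K$. Hardness and the time bound now follow as in Theorem 3. ∎

**Remark 6.** Theorem 4 answers Problem 2 in the negative. The gain $-w$ lies within the margin found for the cycle in [4, Theorem 2], and Lemma 9 guarantees consensus. Even so, deciding whether consensus occurs inside the convex hull of the initial states takes exponential time in the worst case.

## VII. Conclusions

This paper determined the worst-case cost of exactly predicting heterogeneous signum pursuit with positive gains on strongly connected digraphs. With one exceptional gain the cost is polynomial, as it is on the plain cycle. With two exceptional gains and at most two leaders per agent it is $2^{\Theta(n)}$, so following the motion phase by phase is optimal up to the constant in the exponent. One suitable negative gain extends the lower bound to coarse approximation. The best base of the exponential, and the cost of exact prediction on undirected graphs, remain open.
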